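# ONE SAMPLE VERSUS TWO IN TESTS FOR HIGH-DIMENSIONAL CORRELATION MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing tests for correlation matrices in the independent component model detect Frobenius distances of order $\sqrt{p/n}$, with one sample or with several. We study whether this order is optimal for a given nonnormal innovation law. Means and variances are unknown and unrestricted, correlation eigenvalues are bounded away from zero and infinity, and $p$ is proportional to $n$. Suppose that the innovation density has six moments, is regular inside its support, and behaves like $x^{k-1}$ at distance $x$ from its left endpoint, where $0<k<2$. For testing independence with unspecified margins of bounded kurtosis, the minimax separation has exact order $p^{1/2}n^{-1/k}$ if $k\ge1$ and $p^{1/(2k)}n^{-1/k}$ if $k\le1$. For testing any specified correlation matrix with a known innovation law, it is $O(n^{-c})$ for some $c>0$. For two or more samples, however, it stays of order $\sqrt{p/n}$ for all lower semicontinuous innovation densities with four moments, even known ones. Thus the two sample problem can be polynomially harder than every one sample problem.

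*Key words and phrases.* Correlation matrices, independent component model, minimax separation, nonregular densities.

## 1. Introduction

Suppose that $K$ independent samples of sizes $n_1,\dots,n_K$ are observed in $\mathbb R^p$. An observation from population $\ell$ has the form
$$z^{(\ell)}=\mu_\ell+\Sigma_\ell^{1/2}w^{(\ell)},\qquad \Sigma_\ell=D_\ell R_\ell D_\ell. \tag{1.1}$$
Here $\Sigma_\ell^{1/2}$ is the symmetric square root, $D_\ell$ is the diagonal matrix of standard deviations, and $R_\ell$ is the correlation matrix. The coordinates of $w^{(\ell)}$, called innovations, are independent with a common law $F_\ell$. The one sample hypothesis is $R_1=R_*$ for a specified $R_*$. For $K\ge2$ the hypothesis is $R_1=\cdots=R_K$.

### 1.1. Existing literature

Zheng, Cheng, Guo and Zhu (2019) developed tests for all these hypotheses under (1.1), assuming four moments and $p\asymp n$. Their Theorems 2.3 and 3.3 give the same Frobenius lower bound, of order $\sqrt{p/n}$, for one sample and for two. These bounds do not name an innovation law. They are modelled on Cai and Ma (2013), who work with the normal likelihood. Chen, Zheng and Zou (2024) give further tests for a general $R_*$. The optimality results of Leung and Shao (2017), Leung and Drton (2018), and Hansen, Ploberger and Tong (2026) also concern normal alternatives. A bound proved for normal data settles the worst case over innovation laws, but leaves open what is possible for any other given law.

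Nonnormality is known to help in related problems. In spiked models with smooth noise, entrywise transformations lower the detection threshold by a constant depending on the Fisher information [Perry, Wein, Bandeira and Moitra (2018), Jung, Chung and Lee (2023)]. In fixed dimension, an endpoint of order $k<2$ allows location and regression parameters to be estimated at rate $n^{-1/k}$ [Ibragimov and Has'minskii (1981), Smith (1994)]. We know of no corresponding separation rates for large correlation matrices. Polynomial gaps between one and two sample testing are familiar in a different setting, that of discrete distributions [Chan, Diakonikolas, Valiant and Valiant (2014)].

### 1.2. Our contributions

Throughout, correlation eigenvalues lie in a fixed compact subset of $(0,\infty)$.

(I) For laws with an endpoint of order $k\in(0,2)$, in the sense of Assumption (c) below, we find the minimax separation from independence up to constants. It is
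$$\varepsilon_{n,k}=p^{1/\{2\min(k,1)\}}\,n^{-1/k}. \tag{1.2}$$
The level is required to hold for arbitrary margins of bounded kurtosis. For exponential or uniform innovations, $\sqrt{p/n}$ improves to $\sqrt p/n$.

(II) If such a law is known and $p\asymp n$, a polynomial improvement is possible for every $R_*$, although the variances are unknown.

(III) With two or more samples and $p\asymp n$, no improvement in order is possible for any lower semicontinuous innovation densities with four moments.

Section 2 treats one sample and Section 3 treats several. Section 4 gives examples and states the limits of the results. The Appendices contain the proofs.

## 2. One sample testing problem

We omit the index $\ell$ in this section. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The operation $\mathrm{off}(\cdot)$ sets the diagonal to zero. Fix $\Lambda>1$ and $0<\alpha<\beta<1$. Constants $c,C>0$ may depend on these, on the innovation laws and on bounds for $p/n$, but not on $n$, $\mu$ or $\Sigma$.

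**Assumption (a).** Model (1.1) holds. The law $F$ has mean zero, variance one and a finite fourth moment. The eigenvalues of $R$ lie in $[\Lambda^{-1},\Lambda]$. The mean $\mu$ and the positive diagonal matrix $D=\mathrm{diag}(d_i)$ are arbitrary.

**Assumption (b).** $p/n\to y\in(0,\infty)$.

**Assumption (c).** The law $F$ has a finite sixth moment and a density $f$. This density is positive and $C^2$ on $(a,a')$ and zero elsewhere, where $-\infty<a<a'\le\infty$. For some $k\in(0,2)$, with $d(x)=\min(x-a,a'-x,1)$, we have on $(a,a')$
$$f(x)\le Cd(x)^{k-1},\qquad |f^{(r)}(x)|\le C(1+|x|)^r d(x)^{-r}f(x)\quad(r=1,2).$$
Moreover, $f(a+x)\ge cx^{k-1}$ for all small $x>0$.

After standardization, Assumption (c) covers the gamma and Weibull laws of shape $k$, and the beta laws with parameters $k$ and $k'\ge k$.

The *minimax separation* is the infimum of those $\varepsilon$ for which some level $\alpha$ test has power at least $\beta$ against all laws in Assumption (a), with the given $F$, that satisfy $\|R-R_*\|_F\ge\varepsilon$.

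In Sections 2.1–2.3, $R_*=I_p$. The null class $\mathcal I$ consists of all laws with independent coordinates whose standardized fourth moments are at most a fixed $\kappa\ge\max(3,\mathrm E_Fw^4)$. The null margins need not be equal or known.

### 2.1. Test statistics

Let $N=\lfloor n/8\rfloor$. Divide the data into two pilot samples of size $N$ and three batches, each containing $N$ pairs $(z,z')$.

From the first pilot sample, compute median-of-means estimates of the means and variances with $\lceil16\log n\rceil$ blocks. For the variances, use halved squared differences of disjoint pairs. If $p=O(n)$, the usual deviation bound [Lugosi and Mendelson (2019)] and a union bound give
$$\max_i\{|\hat d_i/d_i-1|+|\hat\mu_i-\mu_i|/d_i\}\le C\sqrt{\log n/n} \tag{2.1}$$
with probability tending to one, uniformly. For a pair, put $v=\hat D^{-1}(z-z')/\sqrt2$. For a vector or matrix $Y$ computed from a pair, define on a batch
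$$U(Y)=\frac1{N(N-1)}\sum_{s\ne t}\langle Y_s,Y_t\rangle .$$
This is an unbiased quadratic statistic of the kind used by Chen, Zhang and Zhong (2010).

Let $z_{i(1)}\le\cdots\le z_{i(N)}$ be the ordered values of coordinate $i$ in the second pilot sample. Call a rank $r\le c_4N$ *flagged* if
$$z_{i(c_1r)}-z_{i(r)}>c_2\hat d_i(r/N)^{1/k}.$$
Let $s_i$ be the largest flagged rank, with $s_i=1$ if there is none. Put
$$r_i=c_3s_i,\qquad u_i=z_{i(r_i)},\qquad \hat V=\sum_i(r_i/N)^2.$$
This rule, in the spirit of Lepski (1990), finds the scale at which the endpoint of coordinate $i$ is blurred.

On the first batch compute
$$L_n=U(Y),\qquad Y_{ij}=1\{z_i<u_i\}\,v_j\ \ (i\ne j),\qquad Y_{ii}=0.$$
On the other two batches compute copies $q_i,q_i'$ of $U\{(v_iv_j)_{j\ne i}\}$, and let $T_n=\max_i\min(q_i,q_i')$. The test rejects when
$$T_n>c_5\qquad\text{or}\qquad L_n>c_6\sqrt p\,(\hat V^{1/2}+\hat V)/N. \tag{2.2}$$
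The constants, of which $c_1$ and $c_3$ are integers, are chosen in Appendix B. They depend on $F$, $\Lambda$, $\kappa$ and $\alpha$.

### 2.2. Null behavior

**Theorem 2.1.** *Suppose that $p\to\infty$ and $p=O(n)$. For all large $n$, the test (2.2) has level at most $\alpha$ over $\mathcal I$.*

### 2.3. Power and optimality

**Theorem 2.2.** *Suppose that Assumptions (a) and (c) hold, $p\to\infty$ and $p=O(n)$. There is $b<\infty$ such that, for all large $n$, the test (2.2) has power at least $\beta$ whenever $\|R-I_p\|_F\ge b\,\varepsilon_{n,k}$.*

**Theorem 2.3.** *Under the same assumptions, there is $b'>0$ such that, for all large $n$, every test of level $\alpha$ over $\mathcal I$ has power below $\beta$ at some alternative with $\|R-I_p\|_F\ge b'\varepsilon_{n,k}$. If Assumption (c) is replaced by finiteness of the Fisher information of $F$, the same holds with $\sqrt{p/n}$ in place of $\varepsilon_{n,k}$.*

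**Remark 2.1.** One quantity drives both proofs. Let $\sigma_i$ be the standard deviation of the contribution of the other innovations to standardized coordinate $i$. This contribution blurs a region of probability about $\sigma_i^k$ near the endpoint. Observations that fall in this region have a shifted mean in the remaining coordinates. The test succeeds once $\sum_i(n\sigma_i^k)^2$ is a large multiple of $p$. For fixed $\sum_i\sigma_i^2$, this sum is smallest when the $\sigma_i$ are equal if $k>1$, and when only one is nonzero if $k<1$. This accounts for the change in (1.2) at $k=1$.

### 2.4. An arbitrary null matrix

Now let $R_*$ be any correlation matrix with eigenvalues in $[\Lambda^{-1},\Lambda]$. Here $F$ is known, and the null class consists of the laws in Assumption (a) with $R=R_*$. Following Huber (1981), define the Fisher information of any law by
$$I(F)=\sup_{\phi\in C_c^\infty}\{\mathrm E\phi'(w)\}^2/\mathrm E\phi(w)^2.$$
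When this is finite, $F$ has an absolutely continuous density and $I(F)=\int f'^2/f$.

**Theorem 2.4.** *Suppose that Assumptions (a) and (b) hold.*

1. *If $I(F)=\infty$, the minimax separation tends to zero uniformly in $R_*$.*
2. *Under Assumption (c), it is $O(n^{-c})$ uniformly in $R_*$, for some $c=c(k)>0$.*
3. *Let $F$ be a standardized gamma law and let $p$ be even. Let $R_*$ consist of $2\times2$ diagonal blocks with a fixed correlation $r\in(0,1-\Lambda^{-1})$. Then the minimax separation is at least $cn^{-1/4}$ for large $n$.*

Part 3 shows that the rate (1.2) does not in general extend to all $R_*$.

## 3. Two and multiple sample testing problems

Fix $K\ge2$. The null hypothesis is $R_1=\cdots=R_K$, and separation is measured by $\max_{\ell,\ell'}\|R_\ell-R_{\ell'}\|_F$. Tests may depend on $F_1,\dots,F_K$ and need only be valid for these laws.

**Theorem 3.1.** *Suppose that Assumptions (a) and (b) hold for every sample, and that every $F_\ell$ has a lower semicontinuous density. There is $C<\infty$ such that, for every fixed $\varepsilon>0$ and all level $\alpha$ tests $\psi_n$,*
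$$\limsup_{n\to\infty}\ \inf_{\max_{\ell,\ell'}\|R_\ell-R_{\ell'}\|_F\ge\varepsilon}\mathrm E\psi_n\le\alpha+C\varepsilon^2.$$
*The minimax separation is bounded away from zero and infinity, and so has order $\sqrt{p/n_1}$.*

The lower bound has three steps.

*Step 1.* Since the variances are unrestricted, multivariate regression models are total variation limits of (1.1).

*Step 2.* Each innovation law is split into a smooth part and a remainder of small mass. Revealing the innovations drawn from the remainder makes a small fraction of the regression observations noiseless.

*Step 3.* The unknown common correlation matrix has enough free parameters to absorb these noiseless observations. What remains is a regular experiment.

Densities satisfying Assumption (c) are lower semicontinuous, so Theorems 2.4 and 3.1 give the following.

**Corollary 3.1.** *Under Assumptions (a)–(c) with $F$ known, the two sample minimax separation exceeds the largest one sample minimax separation over $R_*$ by a factor of at least $n^c$, for some $c>0$ and all large $n$.*

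## 4. Examples and scope

Table 1 lists the resulting orders.

**Table 1.** *Order of the minimax Frobenius separation when $p\asymp n$*

| Innovation law | $k$ | One sample, null class $\mathcal I$ | Two or more samples |
|---|---|---|---|
| $\chi^2_1$ | $1/2$ | $n^{-1}$ | $1$ |
| Exponential, uniform | $1$ | $n^{-1/2}$ | $1$ |
| $\chi^2_3$ | $3/2$ | $n^{-1/6}$ | $1$ |

The normal and Gamma$(4,2)$ laws simulated by Zheng et al. (2019) have finite Fisher information. For them, Theorems 2.3 and 3.1 exclude an improvement in order in both columns.

The results have four limits.

- The one sample upper bounds use a lower bound on the eigenvalues, which Zheng et al. do not impose.
- Theorem 2.3 uses null laws with two different margins. It does not cover tests that presuppose identical margins.
- The lower bounds use very unequal variances, as Assumption (a) permits. We do not prove them for bounded variance ratios.
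- The exponent in Theorem 2.4(2) is not optimized.

## Appendix A: Preliminary facts

Let $\theta=\mathrm EY$, and let $\tau(Y)=\|\mathrm{Cov}(Y)\|_F/N$, where a matrix $Y$ is regarded as a vector. Hoeffding's decomposition gives
$$\mathrm EU(Y)=|\theta|^2,\qquad \mathrm{Var}\,U(Y)\le4\tau(Y)|\theta|^2+4\tau(Y)^2. \tag{A.1}$$
The Frobenius norm is monotone on positive semidefinite matrices. Hence $\tau(Y+Y')\le2\tau(Y)+2\tau(Y')$, and the covariance may be replaced by the second moment when bounding $\tau$.

For independent centered variables with bounded $r$th moments, $r\ge2$, we have $\|u^Tw\|_{L^r}\le C|u|$. With bounded fourth moments, $\mathrm{Var}(w^TQw)\le C\|Q\|_F^2$. Both facts also hold when the coordinates form independent pairs. All proofs of upper bounds are conditional on a first pilot sample satisfying (2.1).

Fix a smooth nondecreasing function $\omega$ that vanishes on $(-\infty,1]$, equals one on $[2,\infty)$, and has $\omega'^2/\omega$ and $\omega''^2/\omega$ bounded. The fourth power of a smooth step has these properties.

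## Appendix B: Proofs of Theorems 2.1 and 2.2

Write the second pilot values of coordinate $i$ as quantile transforms of uniform variables, with order statistics $U_{i(r)}$. Let $\xi_i\ge1$ be the least integer such that
$$r/(2N)\le U_{i(r)}\le2r/N\qquad\text{for }\xi_i\le r\le N.$$
Chernoff's bound gives $\mathrm P(\xi_i>r)\le Ce^{-cr}$. Thus, for any $\eta>0$ and any dependence between coordinates,
$$\sum_i\xi_i^2\le Cp/\eta\qquad\text{with probability at least }1-\eta. \tag{B.1}$$

### B.1. Proof of Theorem 2.1

Since $\|\mathrm E(v_i^2vv^T)\|\le C$, the statistics $q_i$ have $\tau\le C\sqrt p/N$. This holds under the alternatives as well. Under $\mathcal I$ they have mean zero, so
$$\mathrm P(T_n>c_5)\le Cp(p/N^2)^2\to0.$$

Condition on the pilot samples. Put $\pi_i=\mathrm P(z_i<u_i)$ and $V=\sum_i\pi_i^2$. We have $\pi_i\le2(r_i+\xi_i)/N$ and $\hat V\ge p/N^2$. Hence $V\le C\hat V$ on the event (B.1) with $\eta=\alpha/3$.

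Under $\mathcal I$, $\mathrm EY=0$. The moment $\mathrm EY_{ij}Y_{i'j'}$ vanishes unless $j=j'$ or $(i',j')=(j,i)$. If $j=j'$, it is at most $C\pi_i$ for $i=i'$ and at most $C\pi_i\pi_{i'}$ otherwise. If $(i',j')=(j,i)$, its absolute value is at most $C\sqrt{\pi_i\pi_j}$. Therefore
$$\|\mathrm{Cov}(Y)\|_F^2\le Cp(V+V^2).$$
By (A.1), a large $c_6$ makes the conditional probability of the second event in (2.2) at most $\alpha/3$. ∎

### B.2. A blurred endpoint

**Lemma B.1.** *Let Assumption (c) hold. Let $e=\gamma(w_1-a)$ with $3/4\le\gamma\le1$. Let $\zeta$ be a linear combination of $w_2,\dots,w_p$ with standard deviation $\sigma\le1/4$. Let $G$ be the distribution function of $e+\zeta$. The following hold with uniform constants.*

1. *$G(0)\le C\sigma^k$, and $G(t)\ge ct^k$ for $2\sigma\le t\le1$.*
2. *There is $\epsilon_0>0$ with the following property. For each $M>0$ there is $c_M>0$ such that $0<G(t)=\pi\le c_M\sigma^k$ implies $G(t-M\pi^{1/k})>\epsilon_0\pi$.*
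3. *For each $M$ there is $c_M'>0$ such that $-\mathrm E[\zeta1\{e+\zeta<t\}]\ge c_M'\sigma^{k+1}$ whenever $0\le t\le M\sigma$ and $\sigma\le c_M'$.*

*Proof.* The distribution function $F_0$ of $e$ vanishes on $(-\infty,0]$ and satisfies $F_0(x)\asymp\min(x,1)^k$ for $x>0$. Also $G(t)=\mathrm EF_0(t-\zeta)$. Part 1 follows from $\mathrm E|\zeta|^k\le\sigma^k$ and Cantelli's bound $\mathrm P(\zeta\le\sigma)\ge1/2$.

For part 2, we first show that the probability that $\zeta/\sigma$ lies in an interval of length $s$ tends to zero with $s$, uniformly. If every coefficient of $\zeta/\sigma$ is at most $\sqrt s$ in absolute value, the Berry–Esseen theorem bounds it by $s+C\sqrt s$. Otherwise, conditioning on all but the variable with the largest coefficient bounds it by $\sup_x\{F(x+\sqrt s)-F(x)\}$.

Now put $h=M\pi^{1/k}$. We have $F_0(x)\le C_0F_0(x-h)$ for $x\ge2h$, with $C_0$ independent of $h$. Hence
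$$\pi\le C_0G(t-h)+CM^k\pi\,\mathrm P(t-2h\le\zeta\le t).$$
For small $c_M$, the ratio $h/\sigma$ is small and the last term is below $\pi/2$. Take $\epsilon_0=1/(2C_0)$.

For part 3, let $\zeta'$ be an independent copy of $\zeta$. The quantity in question equals
$$\tfrac12\mathrm E[\{F_0(t-\zeta)-F_0(t-\zeta')\}(\zeta'-\zeta)],$$
and the integrand is nonnegative. The fourth moment bound gives $\mathrm E\zeta_+=\mathrm E\zeta_-\ge c\sigma$. By the Paley–Zygmund inequality, $\{\zeta\le-c\sigma,\ \zeta'\ge0\}$ has probability at least $c$. On this event the integrand is at least $c\sigma\{F_0(t+c\sigma)-F_0(t)\}$. The lower bound on $f$ finishes the proof. ∎

### B.3. Proof of Theorem 2.2

*Step 1: the mixing matrix.* Let $\Delta=R-I_p$, with columns $\Delta_i$. Put $\Gamma=D^{-1}\Sigma^{1/2}$ and $x=D^{-1}(z-\mu)=\Gamma w$. Let $A_i^T$ be the $i$th row of $A=\mathrm{off}(\Gamma)$, and let $\sigma_i=|A_i|$, so that $\sigma_i^2=1-\Gamma_{ii}^2$. Write $\mathbf e_i$ for the $i$th basis vector.

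Jensen's inequality for $t\mapsto t^{-1/2}$, applied to the spectral measures of $\Sigma^{-1}$ and $\Sigma$ at $\mathbf e_i$, gives
$$\Gamma_{ii}\ge\{(R^{-1})_{ii}\}^{-1/2},\qquad(\Gamma^{-1})_{ii}\ge1.$$
Moreover, $|\Gamma^{-1}\mathbf e_i|^2=(R^{-1})_{ii}=1+\Delta_i^TR^{-1}\Delta_i$. Consequently
$$\sigma_i^2\le\Lambda|\Delta_i|^2,\qquad|\Gamma^{-1}\mathbf e_i-\mathbf e_i|^2\le\Lambda|\Delta_i|^2. \tag{B.2}$$

Let $\sigma_0\le1/4$ be a small constant, chosen after $c_1,\dots,c_4$, and put $c_5=\sigma_0^2/(32\Lambda)$. If $\Lambda|\Delta_i|^2>\sigma_0^2$ for some $i$, then $\mathrm Eq_i\ge|\Delta_i|^2/16>2c_5$. By (A.1), the test then rejects with probability tending to one. We may therefore assume that both left sides in (B.2) are at most $\sigma_0^2$ for every $i$.

Since $\Delta=\mathrm{off}\{\mathrm{diag}(\Gamma)A^T+A\Gamma^T\}$, we have $\|\Delta\|_F\le C\|A\|_F$. Thus
$$S:=\sum_i\sigma_i^{2k}\ge\min(1,p^{1-k})\|A\|_F^{2k}\ge cb^{2k}p/N^2. \tag{B.3}$$
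We work on the event (B.1) with $\eta=(1-\beta)/3$. On it, $\max_i\xi_i=o(N)$.

*Step 2: the thresholds.* Write $x_i-\Gamma_{ii}a=e_i+\zeta_i$, where $e_i=\Gamma_{ii}(w_i-a)$ and $\zeta_i=A_i^Tw$. Let $G$ be the distribution function of this variable and $y_{(r)}$ its ordered pilot values. Then $G(y_{(r)})=U_{i(r)}$. Take $c_1\ge\max(2,4/\epsilon_0)$. The constant $c_4$ is taken small after $c_3$ is chosen.

Suppose that $\max(\xi_i,CN\sigma_i^k)\le r\le c_4N$. Lemma B.1(1) gives $y_{(r)}\ge0$ and $y_{(c_1r)}\le C(r/N)^{1/k}$. For large $c_2$, such a rank is not flagged. Hence $s_i\le\xi_i+CN\sigma_i^k$.

Suppose instead that $\xi_i\le r\le c_*N\sigma_i^k$, with $c_*$ small. Choose $t\le y_{(c_1r)}$ with $G(t)=\pi=c_1r/(2N)$. Lemma B.1(2), with $M=2c_2$, gives
$$G(t-2c_2\pi^{1/k})>2r/N\ge G(y_{(r)}).$$
So $r$ is flagged, provided that $c_*\sigma_0^k\le c_4$.

Call $i$ *good* if $\xi_i\le c_*N\sigma_i^k$. For good $i$ we have $s_i\ge\lfloor c_*N\sigma_i^k\rfloor\ge\xi_i$. A large $c_3$ then ensures that $G(y_{(r_i)})>G(0)$.

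Put $t_i=y_{(r_i)}$. Another application of Lemma B.1(1) yields, for a constant $C\ge1$,
$$t_i\le h_i:=C(\sigma_i^k+\xi_i/N)^{1/k}\ \text{ for all }i,\qquad 0\le t_i\le h_i\le C'\sigma_i\ \text{ for good }i.$$
By (B.1) and (B.3), when $b$ is large,
$$\hat V\le CS,\qquad\sum_ih_i^{2k}\le CS,\qquad\sum_{i\text{ good}}\sigma_i^{2k}\ge S/2. \tag{B.4}$$

*Step 3: the variance.* Condition on the pilot samples. For a new observation let $E_i=\{z_i<u_i\}=\{e_i+\zeta_i<t_i\}$. We claim that, for unit vectors $u$ and $i\ne j$,
$$\mathrm E[1_{E_i}\{1+(u^Tw)^2\}]\le Ch_i^k,\qquad \mathrm E[1_{E_i\cap E_j}\{1+(u^Tw)^2\}]\le Ch_i^kh_j^k. \tag{B.5}$$

For the second bound, obtain $\tilde\zeta_i,\tilde\zeta_j$ from $\zeta_i,\zeta_j$ by deleting the terms in $w_i$ and $w_j$. Put $Z=1+|\tilde\zeta_i|/h_i+|\tilde\zeta_j|/h_j$. Since $\sigma_i\le h_i\le C$, we have $\mathrm EZ^6\le C$. On $E_i\cap E_j$,
$$0\le e_i\le Ch_iZ+2\sigma_ie_j,\qquad0\le e_j\le Ch_jZ+2\sigma_je_i.$$
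Adding gives $e_i+e_j\le CZ$. Substituting back gives $e_i\le Ch_iZ$ and $e_j\le Ch_jZ$. Given the other innovations, the event therefore has probability at most $Ch_i^kh_j^kZ^{2k}$, and $|w_i|+|w_j|\le CZ$ on it. Hölder's inequality completes the bound, because $2k+2\le6$. The first bound follows in the same way from $e_i\le h_i+|\zeta_i|$.

View the second moment matrix of $Y$ as an array of $p\times p$ blocks indexed by pairs of rows of $Y$. By (B.5), the diagonal blocks have spectral norm at most $Ch_i^k$, and the others at most $Ch_i^kh_j^k$. So (B.3) and (B.4) give
$$\tau(Y)\le C\sqrt p\,(S^{1/2}+S)/N\le\{Cb^{-k}+o(1)\}S. \tag{B.6}$$
The critical value for $L_n$ satisfies a bound of the same form.

*Step 4: the mean.* Let $i$ be good and put $m=\mathrm E(1_{E_i}x)$. By (B.5), $|m_i|\le C\sigma_i^k$. Let $m_{-i}$ denote the other coordinates of $m$. Using Lemma B.1(3), (B.2) and $A_i^T\mathbf e_i=0$, we obtain
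$$c\sigma_i^{k+1}\le|A_i^T\Gamma^{-1}m|\le\sigma_i\{\sqrt\Lambda\,|m_{-i}|+C\sigma_0\sigma_i^k\}.$$
These constants do not depend on $\sigma_0$. For small $\sigma_0$ it follows that $|m_{-i}|\ge c\sigma_i^k$.

Since $\mathrm EY_{ij}=m_jd_j/(\sqrt2\hat d_j)$, (B.4) gives $\|\mathrm EY\|_F^2\ge cS$. For large $b$ and $n$, (A.1) and (B.6) show that the conditional probability of acceptance is at most $(1-\beta)/3$. ∎

## Appendix C: Proofs of Theorems 2.3 and 3.1

### C.1. Two lemmas

**Lemma C.1.** *Fix $n$ and $p=q+m$, and suppose that $F$ has a density. Split $w$ into $w_A\in\mathbb R^q$ and $w_B\in\mathbb R^m$. For an $m\times q$ matrix $\Theta$, put*
$$M_t=\begin{pmatrix}tI_q&\Theta^T\\ \Theta&I_m\end{pmatrix}.$$
*Divide the first $q$ coordinates of $M_tw$ by $t$. As $t\to\infty$, the law of $n$ copies of the resulting vector converges in total variation to that of $n$ copies of*
$$(w_A,\ \Theta w_A+w_B). \tag{C.1}$$
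*The same holds after mixing over any prior on $\Theta$. The correlation matrices converge uniformly on $\|\Theta\|\le1$.*

*Proof.* The rescaled vector is $(w_A+\Theta^Tw_B/t,\ \Theta w_A+w_B)$. Invertible linear maps act continuously on densities in $L^1$. Dominated convergence handles the mixture, and the last claim is immediate. ∎

For $t>1\ge\|\Theta\|$, the matrix $M_t$ is positive definite, so $M_tw$ follows (1.1). Rescaling coordinates is a bijection of the data that preserves correlations and the class $\mathcal I$. Choosing $t$ large for each $n$, we may therefore prove lower bounds in model (C.1).

For a $C^2$ density $g$, put $I(g)=\int g'^2/g$ and $J(g)=\int g''^2/g$. Both functionals are convex and translation invariant, so convolution does not increase them. Let $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Total variation distance is at most $H$, and $H^2$ is subadditive over products.

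**Lemma C.2.** *Let $P$ have density $g=\prod_jg_j$, where $I_j=I(g_j)$ and $J_j=J(g_j)$ are finite. Let $\Omega_0,\Omega_1$ be positive semidefinite and $\Xi=\Omega_1-\Omega_0$. Then*
$$H^2\{P*N(0,\Omega_0),P*N(0,\Omega_1)\}\le\sum_{i\ne j}I_iI_j\Xi_{ij}^2+\sum_jJ_j\Xi_{jj}^2.$$

*Proof.* Put $\Omega_s=\Omega_0+s\Xi$ and $p_s=g*N(0,\Omega_s)$. Taking Fourier transforms shows that $\partial_sp_s=\frac12\langle\Xi,\nabla^2g\rangle*N(0,\Omega_s)$. Two applications of the Cauchy–Schwarz inequality give
$$H^2\le\frac14\int_0^1\!\!\int\frac{(\partial_sp_s)^2}{p_s}\,ds\le\frac1{16}\int\frac{\langle\Xi,\nabla^2g\rangle^2}{g}.$$
The functions $g_j''/g_j$ and $g_i'g_j'/(g_ig_j)$, $i<j$, are mutually orthogonal in $L^2(P)$. Their squared norms are $J_j$ and $I_iI_j$. ∎

### C.2. Proof of Theorem 2.3

For small $h$, let $g_h$ be the density proportional to
$$f(x)\,\omega\{(x-a)/h\}\,\omega\{(a'-x)/h\},$$
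where the last factor is omitted if $a'=\infty$. Then $F$ is a mixture of $g_h$ and a remainder of weight at most $Ch^k$. The derivative bounds in Assumption (c) give $I(g_h)\le Ch^{k-2}$ and $J(g_h)\le Ch^{k-4}$.

Let $f_s=f*N(0,s)$ and take $h=\sqrt s$. The $N(0,s)$ density has $I=1/s$ and $J=2/s^2$, so convexity yields
$$I(f_s)\le Cs^{k/2-1},\qquad J(f_s)\le Cs^{k/2-2}. \tag{C.2}$$
If instead $I(F)<\infty$, then (C.2) holds with $k=2$. Indeed, $f_s''$ is the convolution of $f'$ with the derivative of the normal density, so Cauchy–Schwarz gives $J(f_s)\le I(F)/s$. The rest of the proof covers both cases.

In (C.1), give $\Theta$ independent $N(0,\sigma^2/q)$ entries. As the null law, take independent coordinates with law $F$ in the first block and $F*N(0,\sigma^2)$ in the second. This law belongs to $\mathcal I$.

Let $X$ be the $n\times q$ data matrix of the first block, and put $W=XX^T/q$. Given $X$, the $m$ remaining coordinates yield independent vectors in $\mathbb R^n$. Define
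$$Q_j=F^{\otimes n}*N\{0,s_jI_n+(\sigma^2-s_j)W\},\qquad s_j=2^{-j}\sigma^2.$$
Each vector has law $Q_0$ under the null. Under the mixture it has law $Q_\infty$, the total variation limit of $Q_j$.

Apply Lemma C.2 with factors $f_{s_{j+1}}$ and $\Xi=s_{j+1}(W-I_n)$. By (C.2),
$$H(Q_j,Q_{j+1})\le Cs_j^{k/2}\|\mathrm{off}(W)\|_F+Cs_j^{k/4}\|\mathrm{diag}(W)-I_n\|_F.$$
The two squared norms have expectations at most $n^2/q$ and $\kappa n/q$. Put $\lambda=n\sigma^k$. Summing the geometric series shows that the squared Hellinger distance between the full null law and the mixture is at most
$$Cm(\lambda^2+\lambda)/q.$$

If $k\ge1$, take $m=\lfloor p/2\rfloor$ and $\lambda=c$. If $k<1$, take $m=1$ and $\lambda=c\sqrt p$. For small $c$, the total variation distance is at most $(\beta-\alpha)/2$.

In both cases $\|\Theta\|\to0$ and $\|\Theta\|_F^2/(m\sigma^2)\to1$ in probability. Row $i$ of the lower left block of $R$ is $\Theta_i/(1+|\Theta_i|^2)^{1/2}$, where $\Theta_i$ is row $i$ of $\Theta$. With prior probability tending to one, $R$ therefore satisfies Assumption (a) and
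$$\|R-I_p\|_F\ge\sqrt m\,\sigma\ge c\,\varepsilon_{n,k}.$$
Lemma C.1 completes the proof. ∎

### C.3. Proof of Theorem 3.1

*Step 1: the priors.* Take $m=\lfloor p/2\rfloor$ and $q=p-m$. Let $\Theta$ have independent $N(0,\gamma^2/q)$ entries, where $\gamma$ is a small constant depending on $\Lambda$. Under the null prior, all samples follow (C.1) with this same $\Theta$. Under the alternative prior, sample $K$ uses $\Theta+\Theta'$ instead. Here $\Theta'$ is independent of $\Theta$ and has independent $N(0,s^2)$ entries, with $s^2mq=9\varepsilon^2$. Under the null prior the matrices $M_t$ are equal across samples, so the null hypothesis holds exactly for finite $t$.

With probability tending to one, $\|\Theta\|$ and $\|\Theta+\Theta'\|$ are at most $3\gamma$. All correlation eigenvalues then lie strictly inside $[\Lambda^{-1},\Lambda]$. The map $u\mapsto u/(1+|u|^2)^{1/2}$ has a symmetric Jacobian that is at least $2^{-3/2}I$ on the unit ball. Considering the two off-diagonal blocks gives, with probability tending to one,
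$$\|R_1-R_K\|_F\ge\|\Theta'\|_F/2\ge5\varepsilon/4.$$
It suffices to bound the total variation distance between the two mixtures by $C\varepsilon^2+o(1)$.

*Step 2: splitting the innovations.* We use a minorization of the kind introduced by Nummelin (1978). For any $\delta\in(0,1)$, the density of $F_\ell$ is at least $(1-\delta)g_\ell$ for some smooth density $g_\ell$ with finite $I$ and $J$. To see this, note that lower semicontinuity provides a finite step function below the density with mass greater than $1-\delta$. Replace each step by a slightly smaller bump built from $\omega$, and normalize.

Generate each coordinate of $w_B$ from $g_\ell$ with probability $1-\delta$, and otherwise from the remainder. Call the latter draws *exceptional*. Reveal which draws are exceptional, together with their values. This cannot decrease the distance between the mixtures.

Let $n_+=\sum_\ell n_\ell$, and let $X$ be the pooled $n_+\times q$ data matrix of the first block. Let $S_i$ be the set of observations at which coordinate $i$ of $w_B$ is exceptional. The matrix $X$ and the revealed variables have the same law under both priors.

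We use two published results.

- Under Assumptions (a) and (b), $\|X\|\le C\sqrt q$ with probability tending to one [Yin, Bai and Krishnaiah (1988), applied to each sample].
- Let $x_1,\dots,x_q$ be i.i.d. isotropic vectors in $\mathbb R^d$ with $\mathrm E(u^Tx_1)^4\le\kappa$ for all unit $u$. There is $c_0=c_0(\kappa)>0$ such that, if $d\le c_0q$, then $\sum_jx_jx_j^T\succeq(q/2)I_d$ with probability at least $1-2e^{-c_0q}$ [Oliveira (2016), Theorem 1.1].

Fix $\delta$ so small that $2\delta n_+\le c_0q$ for large $n$. Chernoff's bound and a union bound show that, with probability tending to one,
$$\|X\|\le C\sqrt q,\qquad X_{S_i}X_{S_i}^T\succeq(q/2)I\quad\text{for every }i. \tag{C.3}$$

*Step 3: absorbing the noiseless observations.* Condition on $X$ and the revealed variables, and assume (C.3). The $m$ response vectors in $\mathbb R^{n_+}$ are independent. Fix one, write $S=S_i$, and subtract the revealed innovations. Under the null prior the result is $\mathcal Xu$, where
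$$\mathcal X=(\gamma q^{-1/2}X,\ I_{\cdot,S^c}).$$
The vector $u$ has independent coordinates. The first $q$ are standard normal, and the others have the densities $g_\ell$. Under the alternative prior an independent $N(0,s^2\tilde X\tilde X^T)$ vector is added, where $\tilde X$ is $X$ with the rows outside sample $K$ set to zero.

The matrix $\mathcal X$ has a right inverse $\mathcal T$ with $\|\mathcal T\|\le C$. Indeed, with $X_S^+$ the pseudoinverse, set $\mathcal Tv=(u_1,u_2)$, where
$$u_1=\gamma^{-1}\sqrt q\,X_S^+v_S,\qquad u_2=v_{S^c}-\gamma q^{-1/2}X_{S^c}u_1.$$
The norm bound follows from (C.3).

The alternative response is therefore distributed as $\mathcal X(u+u')$, where $u'\sim N(0,\Omega)$ is independent of $u$ and $\Omega=s^2\mathcal T\tilde X\tilde X^T\mathcal T^T$. This matrix has rank at most $q$ and norm at most $Cs^2q$. By Lemma C.2 and data processing, one response contributes at most $C\|\Omega\|_F^2\le Cs^4q^3$ to $H^2$. The sum over responses is at most $Cs^4q^3m\le C\varepsilon^4$. This proves the lower bound.

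*The upper bound.* Take $N=\lfloor\min_\ell n_\ell/8\rfloor$. In each sample, replace $\hat d_i^2$ by the sample variance of the second pilot sample, clipped to $[\hat d_i^2/4,4\hat d_i^2]$. Then $E_\ell=\hat D_\ell^{-1}D_\ell$ is bounded and $\mathrm E\|E_\ell-I_p\|_F^2\le Cp/N\le C$.

Given the pilot samples, the matrix $Y=v^{(\ell)}v^{(\ell)T}-v^{(\ell')}v^{(\ell')T}$ has $\tau(Y)\le C$. Its mean is $E_\ell R_\ell E_\ell-E_{\ell'}R_{\ell'}E_{\ell'}$, which differs from $R_\ell-R_{\ell'}$ by $O_P(1)$ in Frobenius norm, uniformly. Reject if $U(Y)$ exceeds a large constant for some pair of samples. By (A.1), this test has level $\alpha$, and it has power $\beta$ at a bounded separation. ∎

## Appendix D: Proof of Theorem 2.4

### D.1. Parts 1 and 2

Let $\phi$ be smooth, with
$$\mathrm E\phi'(w_1)=1,\qquad v_\phi=\mathrm{Var}\,\phi(w_1)\le1,\qquad L=1+\|\phi'\|_\infty+\|\phi''\|_\infty<\infty.$$
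We prove that, for an absolute exponent $C_1$, the minimax separation is at most $C\eta$, where
$$\eta^2=v_\phi+(L\log n)^{C_1}n^{-1/8}. \tag{D.1}$$
If $I(F)=\infty$, a fixed $\phi$ can make $v_\phi$ arbitrarily small, which gives part 1. Under Assumption (c), take $\phi$ proportional to $\omega\{(x-a)/h\}$. Then $v_\phi\le Ch^{2-k}$ and $L\le Ch^{-1-k}$. Taking $h$ to be a small negative power of $n$ gives part 2.

Below, $\tilde O$ hides constants and fixed powers of $L\log n$. Put $\Delta=R-R_*$, $E=\hat D^{-1}D$ and $\rho(x)=x-\phi(x)$. Note that $\mathrm E\rho'(w_1)=0$.

*Step 1: distant alternatives.* Define the bounded linear map
$$\mathcal P(V)_{ij}=V_{ij}-r_{*ij}(V_{ii}+V_{jj})/2.$$
Entry $(i,j)$ of $\mathrm E\mathcal P(vv^T)$ is $E_{ii}E_{jj}\Delta_{ij}-r_{*ij}(E_{ii}-E_{jj})^2/2$. By (2.1),
$$\|\mathrm E\mathcal P(vv^T)-E\Delta E\|_F\le Cn^{-1/2}\log n. \tag{D.2}$$
Also $\tau\{\mathcal P(vv^T)\}\le C$. On the first batch, reject if $U\{\mathcal P(vv^T)\}>\log n$. This has size tending to zero, and power tending to one when $\|\Delta\|_F\ge\log n$. Assume from now on that $\|\Delta\|_F\le\log n$.

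*Step 2: unmixing.* Put $\hat M=(\hat DR_*\hat D)^{1/2}$ and $\hat\Gamma=\hat D^{-1}\hat M$, so that $\hat\Gamma\hat\Gamma^T=R_*$. Write
$$y=\hat M^{-1}(z-\hat\mu)=(I+A)w+\nu,\qquad(I+A)(I+A)^T=I+B.$$
Then $I+B=\hat\Gamma^{-1}ERE\hat\Gamma^{-T}$ has eigenvalues bounded away from zero, and $\|B\|_F+|\nu|\le C\log n$.

The matrix $I+A$ is a product of two positive definite matrices, so its eigenvalues are positive. Hence $\mathrm{tr}A\ge\log\det(I+A)$, and
$$\|A\|_F^2=\mathrm{tr}B-2\,\mathrm{tr}A\le\mathrm{tr}B-\log\det(I+B)\le C\|B\|_F^2.$$
With $\sigma_i^2=\sum_jA_{ij}^2+\nu_i^2$, it follows that $\sum_i\sigma_i^2=\tilde O(1)$ and $\mathrm E|y-w|^4=\tilde O(1)$.

Let a bar denote the difference within a pair divided by $\sqrt2$, and apply $\rho$ coordinatewise. Put $g=(\bar y,\overline{\rho(y)})$ and $g_0=(\bar w,\overline{\rho(w)})$. Then $\mathrm E|g-g_0|^4=\tilde O(1)$. By Appendix A, $\|\mathrm{Cov}(g_0g_0^T)\|=\tilde O(1)$ and $\mathrm E|Qg_0|^4=\tilde O(\|Q\|_F^4)$ for every matrix $Q$. Expanding $Z=gg^T-g_0g_0^T$ and applying Cauchy–Schwarz gives
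$$\|\mathrm{Cov}(Z)\|=\tilde O(1),\qquad\mathrm E\|Z\|_F^2=\tilde O(p).$$
The squared Frobenius norm of a covariance matrix is at most its spectral norm times its trace. Therefore
$$\tau(Z)=\tilde O(n^{-1/2}),\qquad\|\mathrm{Cov}(gg^T)\|=\tilde O(1). \tag{D.3}$$

*Step 3: a control variate.* Let $\Psi=\mathrm{off}\{\mathrm{Cov}\,\rho(y)\}$. For $\varsigma>0$, we claim that
$$\|\Psi_{\mathcal L\mathcal L}\|_F=\tilde O(\varsigma),\qquad\mathcal L=\{i:\sigma_i\le\varsigma\}. \tag{D.4}$$
Write $y_i=\tilde w_i+\zeta_i$, where $\tilde w_i=(1+A_{ii})w_i+\nu_i$. Taylor's formula gives $\rho(y_i)=a_i+b_i+c_i$, where
$$a_i=\rho(\tilde w_i),\qquad b_i=\rho'(\tilde w_i)\zeta_i,\qquad\|c_i\|_{L^2}=\tilde O(\sigma_i^2).$$
Also $m_i=\mathrm E\rho'(\tilde w_i)=\tilde O(\sigma_i)$. For $i\ne j$, independence gives $\mathrm{Cov}(a_i,a_j)=0$ and
$$\mathrm{Cov}(a_i,b_j)=m_jA_{ji}\mathrm E(a_iw_i),$$
$$\mathrm{Cov}(b_i,b_j)=m_im_j\sum_{l\ne i,j}A_{il}A_{jl}+A_{ij}A_{ji}\,\mathrm E\{w_i\rho'(\tilde w_i)\}\,\mathrm E\{w_j\rho'(\tilde w_j)\}.$$
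Bessel's inequality gives $\sum_i\mathrm{Cov}(a_i,c_j)^2=\tilde O(\sigma_j^4)$. Cauchy–Schwarz bounds $\mathrm{Cov}(b_i,c_j)$ and $\mathrm{Cov}(c_i,c_j)$ by $\tilde O(\sigma_i\sigma_j^2)$. Summing squares over $i,j\in\mathcal L$ proves (D.4). Taking $\varsigma=\max_i\sigma_i$ shows that $\|\Psi\|_F=\tilde O(1)$.

On the second batch, estimate each squared row norm $|\Psi_i|^2$ by applying $U$ to row $i$ of $\mathrm{off}\{\overline{\rho(y)}\,\overline{\rho(y)}^T\}$. By (D.3), this statistic has $\tau=\tilde O(n^{-1/2})$. Let $\mathcal J$ be the set of rows whose estimate is at most $n^{-1/4}$.

By (A.1), a row with $|\Psi_i|^2\le n^{-1/4}/2$ is excluded with probability $\tilde O(n^{-1/4})$. There are only $\tilde O(n^{1/4})$ other rows. Also $|\Psi_i|^2\,\mathrm P(i\in\mathcal J)=\tilde O(n^{-1/4})$ for every $i$. This is trivial if $|\Psi_i|^2\le2n^{-1/4}$, and follows from (A.1) otherwise.

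Take $\varsigma^2=n^{-1/8}$, so that $|\mathcal L^c|=\tilde O(n^{1/8})$. Together with (D.4), these bounds give
$$\mathrm E|\mathcal J^c|=\tilde O(n^{3/4}),\qquad\mathrm E\|\Psi_{\mathcal J\mathcal J}\|_F^2=\tilde O(n^{-1/8}). \tag{D.5}$$
By Markov's inequality, both bounds hold without the expectation with probability tending to one, at the cost of another factor $\log n$. Condition on such a set $\mathcal J$.

*Step 4: the final statistic.* Let $\mathrm{off}_{\mathcal J}$ retain only the off-diagonal entries in $\mathcal J\times\mathcal J$. On the third batch use
$$Y=\mathcal P(vv^T)-\hat\Gamma\,\mathrm{off}_{\mathcal J}\{\overline{\rho(y)}\,\overline{\rho(y)}^T\}\hat\Gamma^T.$$
By (D.2) and (D.5), $\|\mathrm EY-E\Delta E\|_F\le C\eta$.

Since $v=\hat\Gamma\bar y$, the matrix $Y$ is a bounded linear image of $gg^T$. By (D.3), replacing $g$ by $g_0$ changes it by a term with $\tau=\tilde O(n^{-1/2})$. Next replace $\mathcal P$ by the identity and $\mathrm{off}_{\mathcal J}$ by $\mathrm{off}$. The difference is the image of $g_0g_0^T$ under a bounded map of rank $O\{p(1+|\mathcal J^c|)\}$, so it has $\tau=\tilde O(n^{-1/8})$. With $\bar\phi=\overline{\phi(w)}$, what remains is
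$$\hat\Gamma\,\mathrm{off}(\bar w\bar\phi^T+\bar\phi\bar w^T-\bar\phi\bar\phi^T)\,\hat\Gamma^T.$$
The entries of the inner matrix above the diagonal are uncorrelated and have variance at most $9v_\phi$. Hence $\tau(Y)\le C\eta^2$.

Reject also when $U(Y)$ exceeds a large multiple of $\eta^2$. By (A.1), the combined test has level $\alpha$, and it has power at least $\beta$ when $\|\Delta\|_F\ge C\eta$. This proves the bound stated at (D.1).

### D.2. Part 3

Let the gamma law have shape $k$ and left endpoint $a$. In each block take
$$z=\begin{pmatrix}0\\-sa\end{pmatrix}+\begin{pmatrix}t&c_t\\c_t&s\end{pmatrix}w.$$
Choose $c_t\to c_\infty=r/\sqrt{1-r^2}$ so that the correlation is exactly $r$ when $s=1$. This is the null law. Under the alternative, take $s=(1+\delta\epsilon)^{-1}$, with independent uniform signs $\epsilon$ across blocks.

As in Lemma C.1, when $t\to\infty$ the rescaled block converges in total variation to $(w_1,\ c_\infty w_1+s(w_2-a))$. Its correlation differs from $r$ by at least $c\delta$ for small $\delta$. Only the gamma variable $s(w_2-a)$ carries information about $s$. With $\epsilon'$ an independent sign and $n\delta^2\le1$, the second moment of the likelihood ratio of one block is
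$$\mathrm E\Big\{1+\frac{\delta^2\epsilon\epsilon'}{1+\delta(\epsilon+\epsilon')}\Big\}^{kn}\le1+Cn^2\delta^4.$$
Take $\delta=c\,n^{-1/2}p^{-1/4}$ with $c$ small. The chi-square divergence over the $p/2$ blocks is then less than $(\beta-\alpha)^2$, while the separation is at least $c\sqrt p\,\delta\asymp n^{-1/4}$. ∎
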